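# THE SIZE OF UNIQUENESS SETS IN GENERIC DISCRETE STRATEGY SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest-point tie-breaking converges when its reference point lies in the uniqueness set of the limiting set of strategies. We ask whether such a point can be drawn at random, without knowledge of the limit. Strategies take one of $m$ real levels in each period, and period $i$ has weight $\beta^i$ in an $\ell^1$ metric. We find a constant $\beta_m$, given by a discrete logarithmic energy, such that the following holds for almost every choice of the levels, made independently from period to period. If $\beta<\beta_m$, one explicit product measure gives full mass to the uniqueness set of every non-empty closed set. If $\beta>\beta_m$, every Borel probability measure gives mass zero to some uniqueness set, although all uniqueness sets are residual. For the weights $2^{-i}$ and such generic levels, a random reference point therefore works if and only if $m\le 3$.

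**Key Words and Phrases**

Uniqueness set, nearest-point selection, random tie-breaking, Hausdorff metric, logarithmic energy, infinite convolution, infinite horizon optimization.

## 1 Introduction

Let $(X,d)$ be a compact metric space of strategies, and let $\mathcal C(X)$ be its space of non-empty closed subsets with the Hausdorff metric. The *uniqueness set* $F^1$ of $F\in\mathcal C(X)$ consists of the points having exactly one nearest point in $F$. Schochetman and Smith [5, Lemma 5.1] proved that if $F_i\to F$ and $p\in F^1$, then points of $F_i$ nearest to $p$ converge to the point of $F$ nearest to $p$; see also [6]. This turns convergent finite horizon optimal sets into convergent strategies. As they point out, a suitable $p$ may be hard to find. Indeed, $F$ is the unknown of the problem.

This suggests a question. Is there a probability measure on $X$ that gives mass one to $F^1$ for *every* $F$? In Euclidean space any absolutely continuous measure will do, by a theorem of Erdős [1,2]. In a uniformly convex Banach space $F^1$ is residual, by a theorem of Stechkin [8]. Neither result applies to the metric $\sum 2^{-i}|x_i-y_i|$ on $[-1,1]^{\mathbb N}$ used in [5, Example 5.6].

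We study this metric, and more generally the weights $\beta^i$, when each period offers $m$ action levels. Some restriction on the levels is needed. If they are $-1,0,1$ and $F=\{-1,1\}^{\mathbb N}$, then $F^1=F$, simply because $0$ is midway between the other levels. We remove such coincidences by taking the levels in general position, independently in each period. One might expect ties to become negligible. They do in the sense of category, but in the sense of measure the answer changes at

$$\beta_m=e^{-v_m},\qquad v_m=\max_q\sum_{j,k=1}^m q_jq_k\log(1+|j-k|),\tag{1}$$

where $q$ ranges over probability vectors. Below $\beta_m$, it suffices to draw the rank of each coordinate of $p$ independently from a maximizing $q$. Above $\beta_m$, no distribution works, even one chosen with full knowledge of the levels.

The closest earlier work on discrete strategies is that of Ryan, Bean and Smith [4], who break ties lexicographically. For bounded non-negative integer actions, this is the nearest-point rule at the origin once each weight dominates all later contributions. Our positive result needs no such domination and reaches the sharp threshold. We know of no earlier result on the measure of uniqueness sets in these spaces. Varying one coordinate at a time, as we do in section 4, is in the spirit of the isolation lemma [3]. In section 5 we borrow from Shmerkin [7] the idea of proving absolute continuity by splitting a convolution into a factor of nearly full dimension and a factor with power Fourier decay. Here both estimates must hold for all reference points at once.

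Section 2 introduces the spaces and studies the constant $v_m$. Section 3 collects the consequences of general position. Sections 4 and 5 treat the cases $\beta<\beta_m$ and $\beta>\beta_m$. Section 6 applies the results to infinite horizon optimization, where the failure of uniqueness becomes actual divergence.

## 2 Strategy Spaces and the Critical Constant

Fix $m\ge2$ and $0<\beta<1$, and put $\lambda=\log(1/\beta)$ and $b=2\beta/(1-\beta)$. Period $i$ has *levels* $a_i(1)<\dots<a_i(m)$ in $[-1,1]$ and *gaps* $s_{ij}=a_i(j+1)-a_i(j)$. We record a strategy by the ranks of its levels, so that

$$X=\{1,\dots,m\}^{\mathbb N},\qquad d(x,y)=\sum_{i\ge1}\beta^i|a_i(x_i)-a_i(y_i)|.$$

Write $d_{\le n}$ and $d_{>n}$ for the sums over $i\le n$ and $i>n$. Then $d_{>n}\le b\beta^n$. The *cylinder* $[x]_n$ of length $n$ is the set of points agreeing with $x$ in the first $n$ periods, and $[F]_n=\bigcup_{x\in F}[x]_n$. The set of points of $F$ nearest to $p$ is $N(p,F)$. It is compact, and its graph in $p$ is closed. We use $|\cdot|$ for the cardinality of a set and Leb for Lebesgue measure.

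The phrase *for almost all levels* refers to the law $\mathbb P$ under which the levels of each period are $m$ independent uniform points of $[-1,1]$, arranged in increasing order, and different periods are independent. The exceptional set may depend on $m$ and $\beta$, but on nothing else.

Let $K(j)=\log(1+|j|)$ and $v=v_m$. Fix a maximizer $q$ in (1), and define

$$\mu=q^{\otimes\mathbb N},\qquad U(k)=\sum_j q_jK(j-k).$$

**Lemma 2.1** *For $k=1,\dots,m$, we have $q_k>0$ and $U(k)=v$.*

Proof: The first order conditions give $U(k)\le v$, with equality when $q_k>0$. If $q_1=0$, then $U(1)>U(k)=v$ for the least $k$ in the support of $q$, which is impossible. Likewise $q_m>0$. If $q_k=0$ and $1<k<m$, then $U(k-1)+U(k+1)<2U(k)$, since $K$ is strictly concave on the non-negative integers. Hence $U>v$ on any maximal run of such indices, which is again impossible. ∎

The next lemma bounds the number of levels that can be reached by steepest descent of a Lipschitz function.

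**Lemma 2.2** *Let $a(1)<\dots<a(m)$, and suppose $|g(j)-g(k)|\le|a(j)-a(k)|$ for all $j,k$. Let $t_j$ be the number of $k$ with $g(j)-g(k)=|a(j)-a(k)|$. Then $\sum_jq_j\log t_j\le v$.*

Proof: Direct each edge $\{j,j+1\}$ toward the smaller value of $g$, arbitrarily if the values agree. Every $k$ counted by $t_j$ is reachable from $j$. Let $c_1<\dots<c_r$ be the sinks. Between $c_s$ and $c_{s+1}$ there is exactly one index $z_s$ with two outgoing edges. Put $z_0=0$ and $z_r=m+1$. Then

$$\log t_j\le K(j-c_s)\quad(z_{s-1}<j<z_s),\qquad \log t_{z_s}\le K(c_{s+1}-c_s)\quad(1\le s<r).$$

Telescoping gives $\sum_j q_j\log t_j\le U(c_1)+\sum_{s<r}\Delta_s$, where, with $c=c_s$, $z=z_s$ and $c'=c_{s+1}$,

$$\Delta_s=q_z\,[K(c'-c)-K(z-c)]+\sum_{j>z}q_j\,[K(j-c')-K(j-c)].$$

For $j>z$ we have $K(j-c)\ge K(j-z)$. Since $U(c')=U(z)$, the last sum is therefore at most

$$\sum_{j>z}q_j[K(j-c')-K(j-z)]=\sum_{j\le z}q_j[K(j-z)-K(j-c')]\le-q_zK(c'-z).$$

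As $K(c'-c)\le K(z-c)+K(c'-z)$, it follows that $\Delta_s\le0$. ∎

**Example 2.3** Clearly $\beta_2=1/\sqrt2$. For $m=3$, Lemma 2.1 gives $v_3=U(2)=(1-q_2)\log2<\log2$. For $m=4$, the trial vector $(3,1,1,3)/8$ gives

$$v_4\ge(25\log2+6\log3)/32>\log2.$$

Since $v_m$ is non-decreasing in $m$, we have $\beta_m>1/2$ for $m\le3$ and $\beta_m<1/2$ for $m\ge4$. Solving the linear equations of Lemma 2.1 yields $\beta_3\approx0.563$ and $\beta_4\approx0.473$.

## 3 General Position Results

Given $p$ and $x$, put $e_{ij}(x)=1$ if the gap $s_{ij}$ lies between the levels $a_i(p_i)$ and $a_i(x_i)$, and $e_{ij}(x)=0$ otherwise. Thus $d(p,x)=\sum\beta^ie_{ij}(x)s_{ij}$. Call $x^0,\dots,x^k$ *$l$-independent over $p$* if the vectors $(e_{ij}(x^r))_{i\le l}$ are affinely independent. This notion does not involve the levels.

**Lemma 3.1** *Let $p\in X$ and $k\ge1$.*

*(i) Any $2^k$ points in distinct cylinders of length $l$ include $k+1$ that are $l$-independent over $p$.*

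*(ii) There is $C_0$, depending only on $m$, such that for $l$-independent points, $n\ge l$ and $\eta>0$,*

$$\mathbb P\big(|d_{\le n}(p,x^r)-d_{\le n}(p,x^0)|\le\eta,\ 1\le r\le k\big)\le(C_0\eta\beta^{-l})^k.$$

Proof: (i) The corresponding 0–1 vectors are distinct. An affine space of dimension $k-1$ projects injectively onto some $k-1$ coordinates, so it contains at most $2^{k-1}$ of them.

(ii) The $k$ differences are linear forms in the gaps. By independence, there are $k$ gaps in the first $l$ periods with respect to which their determinant has modulus at least $\beta^{lk}$. With all other gaps fixed, the event confines these $k$ gaps to a set of volume at most $(2\eta\beta^{-l})^k$. They belong to at most $k$ periods, and the gap vectors of the periods are independent with a common bounded density on $[0,2]^{m-1}$. Integration gives the bound. ∎

**Lemma 3.2** *For almost all levels, the following hold.*

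*(i) If $x\ne y$ and $d(p,x)=d(p,y)$ for some $p$, then $\{i:x_i\ne y_i\}$ has positive lower density.*

*(ii) For all large $n$, we have $|d_{\le n}(p,x)-d_{\le n}(p,y)|>b\beta^{n^2}$ for all $p,x,y$ with $[x]_n\ne[y]_n$.*

Proof: The form $d_{\le n}(p,x)-d_{\le n}(p,y)$ is determined by $J=\{i\le n:x_i\ne y_i\}$ and the triples $(p_i,x_i,y_i)$, $i\in J$. For small $\kappa>0$, there are at most $\beta^{-n/2}$ such data with $|J|\le\kappa n$. Fix $l$. If $J$ meets $[1,l]$, the form has modulus at most $b\beta^n$ with probability at most $C_0b\beta^{n-l}$. By the Borel–Cantelli lemma, almost surely, for every $l$, this happens for none of these data once $n$ is large. But $d(p,x)=d(p,y)$ forces the modulus to be at most $b\beta^n$ for every $n$. This proves (i).

The probability that (ii) fails at $n$ is at most $m^{3n}C_0b\beta^{n^2-n}$, which is summable. ∎

For $Y\subseteq X$, let $Y_i=\{y_i:y\in Y\}$. The point of the next lemma is that using many relations at once pays for a union bound over all $p$ and all the sets $Y_i$.

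**Lemma 3.3** *For each $\delta>0$ there is $k$ such that, for almost all levels, the following holds for all large $n$.*

*$(A_n)$ Let $p\in X$ and $0\le j<n$, and let $Y$ be a non-empty subset of a cylinder of length $j$. Suppose that $d_{\le n}(p,\cdot)$ varies by at most $b\beta^n$ on $Y$, and that*

$$\sum_{j<i\le n}\log|Y_i|\le\lambda(n-j-2\delta n).$$

*Then $Y$ meets fewer than $2^k$ cylinders of length $j+\lfloor\delta n\rfloor$.*

Proof: There are at most $n(m2^m)^n$ choices of $j$, $p_1,\dots,p_n$ and $Y_1,\dots,Y_n$. For each admissible choice, $Y_1\times\dots\times Y_n$ has at most $\beta^{-(k+1)(n-j-2\delta n)}$ ordered $(k+1)$-tuples. If $(A_n)$ fails, Lemma 3.1(i) provides such a tuple that is $(j+\lfloor\delta n\rfloor)$-independent over $p$ and on which $d_{\le n}(p,\cdot)$ varies by at most $b\beta^n$. For a given independent tuple, this has probability at most $(C_0b\beta^{n-j-\delta n})^k$. Hence $(A_n)$ fails with probability at most

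$$n\,(m2^m/\beta)^n\,(C_0b)^k\,\beta^{k\delta n},$$

which is summable when $k$ is large. ∎

Let $\|t\|$ be the distance from $t$ to the nearest integer. The following is an analogue, for independent gaps, of the Erdős–Kahane estimate used in [7].

**Lemma 3.4** *For each $\kappa>0$ there is $\eta\in(0,1/2)$ such that, for almost all levels, the following holds for all large $n$.*

*$(B_n)$ If $\beta^{-n}\le|\xi|\le\beta^{-n-1}$, then at most $\kappa n$ periods $i\le n$ have a gap with $\|\xi\beta^is_{ij}\|<\eta$.*

Proof: Since $\beta^is_{ij}\le2$, it suffices to treat positive $\xi$ in a grid of mesh $\eta/2$, with $2\eta$ in place of $\eta$. For fixed $\xi$ and $i\le n$ we have $\xi\beta^i\ge1$. Thus period $i$ has an offending gap with probability at most $C_1\eta$, where $C_1$ depends only on $m$. By independence, $(B_n)$ fails with probability at most $(1+2\beta^{-n-1}/\eta)\,2^n(C_1\eta)^{\kappa n}$. This is summable for small $\eta$. ∎

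We can already settle the question of category.

**Theorem 3.5** *For almost all levels, $F^1$ is a dense $G_\delta$ for every $F\in\mathcal C(X)$.*

Proof: The set $F^1$ is the intersection of the open sets $\{p:\operatorname{diam}N(p,F)<1/k\}$. Given a cylinder $[u]_n$, choose $x\in F$ minimizing $d_{\le n}(u,x)$. Let $p$ agree with $u$ through period $n$ and with $x$ afterwards. Then $x\in N(p,F)$, and every point of $N(p,F)$ agrees with $x$ after period $n$. By Lemma 3.2(i), $p\in F^1$. ∎

## 4 Uniqueness Sets of Full Measure

In this section $\beta<\beta_m$, that is, $v<\lambda$. For a given $F$, let $N_i(p)=\{x_i:x\in N(p,F)\}$. Let $p^{i,j}$ denote $p$ with its $i$-th coordinate replaced by $j$. We first exclude infinite ties and then finite ones.

**Lemma 4.1** *For almost all levels and every $F\in\mathcal C(X)$, the set $N(p,F)$ is finite for $\mu$-almost every $p$.*

Proof: Fix all coordinates of $p$ except the $i$-th, and put $g(j)=\beta^{-i}d(p^{i,j},F)$. This function satisfies the hypothesis of Lemma 2.2 with $a=a_i$. If $p_i=j$ and $k\in N_i(p)$, then changing $p_i$ to $k$ brings $p$ closer to one of its nearest points by $\beta^i|a_i(j)-a_i(k)|$. Hence $g(j)-g(k)=|a_i(j)-a_i(k)|$, and so $|N_i(p)|\le t_j$.

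Thus the conditional mean of $\log|N_i(p)|$, given the other coordinates, is at most $v$. Approximating a Borel set $E$ by finite unions of cylinders, we obtain

$$\limsup_i\int_E\log|N_i(p)|\,d\mu\le v\,\mu(E).$$

Since $E$ is arbitrary, Fatou's lemma gives

$$\liminf_n\frac1n\sum_{i\le n}\log|N_i(p)|\le v\qquad\text{for $\mu$-almost every }p.$$

Choose $\delta>0$ with $v<\lambda(1-2\delta)$. For such $p$, property $(A_n)$ applies to $Y=N(p,F)$ and $j=0$ for infinitely many $n$. Therefore $|N(p,F)|<2^k$. ∎

**Theorem 4.2** *Let $\beta<\beta_m$. For almost all levels, $\mu(F^1)=1$ for every $F\in\mathcal C(X)$.*

Proof: By Lemma 4.1, it suffices to show that $E=\{p:|N(p,F)|=k\}$ is null for each integer $k\ge2$.

Suppose $p\in E$ and $|N_i(p)|\ge2$. Choose $j\in N_i(p)$ with $|a_i(j)-a_i(p_i)|$ maximal, and let $p'=p^{i,j}$. Then $d(p',F)=d(p,F)-d(p,p')$. For $y\in N(p',F)$,

$$d(p,y)\le d(p,p')+d(p',y)=d(p,F).$$

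Hence $y\in N(p,F)$ and equality holds. Equality places $j$ between $p_i$ and $y_i$, so $y_i=j$ by maximality. Thus $N(p',F)$ is a proper subset of $N(p,F)$, and $p'\notin E$. Consequently,

$$\mu\{p\in E:|N_i(p)|\ge2\}\le\sum_j\mu\{p\in E:p^{i,j}\notin E\}.$$

If $E'$ is a finite union of cylinders of length less than $i$, the $j$-th term is at most $(1+1/q_j)\,\mu(E\triangle E')$. Therefore the right side tends to zero as $i\to\infty$. By Fatou's lemma, $\{i:|N_i(p)|\ge2\}$ has lower density zero for almost every $p\in E$. By Lemma 3.2(i), it has positive lower density for every $p\in E$. Hence $\mu(E)=0$. ∎

## 5 Uniqueness Sets of Measure Zero

In this section $\beta>\beta_m$, that is, $v>\lambda$. The ties will come from balls whose centers are drawn from $\mu$.

For $p,c\in X$, let $I_i$ be the set of ranks between $p_i$ and $c_i$ inclusive, and put $I(p,c)=\prod I_i$. Then $\log|I_i|=K(p_i-c_i)$, and

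$$d_{>n}(p,x)+d_{>n}(x,c)=d_{>n}(p,c),\qquad x\in I(p,c).\tag{2}$$

Let $R_n(p,c)\subseteq[0,b\beta^n]$ be the set of $r$ such that $d_{>n}(c,x)=r$ for infinitely many different tails $(x_i)_{i>n}$ of points $x\in I(p,c)$. The existence of at least $k$ such tails is a $\sigma$-compact condition on $(p,c,r)$, so the relation $r\in R_n(p,c)$ is Borel.

**Lemma 5.1** *There is $\rho>0$ such that, for almost all levels, infinitely many $n$ satisfy*

$$\mu\{c:\operatorname{Leb}R_n(p,c)\ge\rho\beta^n\}\ge\tfrac12\qquad\text{for every }p\in X.$$

We call these $n$ *good*.

Proof: Choose an integer $Q$ with $(1-1/Q)v>\lambda$, and put $\kappa=\min_jq_j/(8Q)$. When $c$ has law $\mu$, the variables $\log|I_i|$ are independent and bounded. By Lemma 2.1 they have mean $v$, whatever $p$ is. Hoeffding's inequality therefore gives a constant $L$ such that, for every $p$, with probability at least $1/2$,

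$$\sum_{i\le n,\ Q\nmid i}\log|I_i|\ge\lambda n-L,\qquad|\{i\le n:Q\mid i,\ c_i\ne p_i\}|\ge4\kappa n-L\qquad(n\ge0).\tag{3}$$

Take $\eta$ from Lemma 3.4, and put $\theta=1-\frac2m(1-\cos\pi\eta)$. Choose $\delta>0$ with $\theta^\kappa\beta^{-2\delta}<1$, and take $k$ from Lemma 3.3. Fix $n_0\ge2/\delta$ so that the event $\Omega$ that $(A_n)$ and $(B_n)$ hold for all $n\ge n_0$ has positive probability.

By the ergodic theorem, the shifted levels $(a_{n+i})_{i\ge1}$ almost surely lie in $\Omega$ for infinitely many $n$. By scaling, it suffices to prove $\operatorname{Leb}R_0(p,c)\ge\rho$ when the levels lie in $\Omega$ and (3) holds. The constants below do not depend on these levels, on $p$, on $c$ or on $n$.

Assign the periods with $Q\mid i$ and $c_i\ne p_i$ alternately to two infinite sets $S'$ and $S''$, starting with $S'$. Let $x$ have independent coordinates, with $x_i=c_i$ for $i\in S''$ and $x_i$ uniform on $I_i$ otherwise. Let $\sigma$ be the law of $d(c,x)$. Its Fourier transform, normalized with $2\pi$ in the exponent, is a product $\hat\sigma=\prod\phi_i$ over the periods. Fix $n\ge n_0$ and consider the shell $\beta^{-n}\le|\xi|\le\beta^{-n-1}$.

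*The periods in $S'$ give decay.* For $i\in S'$, the factor $\phi_i(\xi)$ is an average of at most $m$ unit complex numbers. Two of them differ in argument by $2\pi\xi\beta^is_{ij}$ for some $j$. Hence $|\phi_i(\xi)|\le\theta$ unless $i$ is one of the periods counted in $(B_n)$. By (3), on the shell,

$$\prod_{i\in S'}|\phi_i(\xi)|^2\le\theta^{\kappa n-L}.\tag{4}$$

*The periods not divisible by $Q$ give nearly full dimension.* Scan those up to $n$ in decreasing order. Admit $i$ to a set $S$ if the sum of $\log|I_{i'}|$ over $i$ and the periods already admitted is at most $\lambda(n-i+1-2\delta n)$. Then, whenever $S$ has an element larger than $j$,

$$\sum_{i\in S,\ i>j}\log|I_i|\le\lambda(n-j-2\delta n).\tag{5}$$

If $i_0$ is the smallest rejected period, the admitted periods above it contribute at least $\lambda(n-i_0+1-2\delta n)-\log m$. Those below it contribute at least $\lambda(i_0-1)-L$, by (3). Thus

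$$\sum_{i\in S}\log|I_i|\ge\lambda(1-2\delta)n-L-\log m.\tag{6}$$

If no period is rejected, (6) follows directly from (3).

Let $B$ be the set of $y\in I(p,c)$ with $y_i=c_i$ for $i\notin S$. Let $Y$ consist of the $y\in B$ for which $d(c,y)$ lies in a given interval of length $b\beta^n$. Apply $(A_n)$ with base point $c$. By (5), the part of $Y$ in any cylinder of length $j<n$ meets at most $2^k$ cylinders of length $j+\lfloor\delta n\rfloor$. (If $S$ has no element larger than $j$, that part has at most one point.) Iterating gives $|Y|\le M=2^{k\lceil2/\delta\rceil}$.

Now convolve the law of $d(c,y)$, for $y$ uniform on $B$, with the uniform law on an interval of length $\ell=\beta^{n+1}/2\le b\beta^n$. The resulting probability density is bounded by $M/(\ell|B|)$, and hence so is its squared $L^2$ norm. The transform of the uniform law has modulus at least $2/\pi$ for $|\xi|\le\beta^{-n-1}$. Plancherel's theorem and (6) give

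$$\int_{|\xi|\le\beta^{-n-1}}\prod_{i\in S}|\phi_i(\xi)|^2\,d\xi\le C_2\beta^{-2\delta n}.\tag{7}$$

*The periods in $S''$ give multiplicity.* Since $S$ and $S'$ are disjoint, (4) and (7) bound the integral of $|\hat\sigma|^2$ over the shell by $C_3(\theta^\kappa\beta^{-2\delta})^n$. Summing over $n\ge n_0$, we find that $\sigma$ has a density whose squared $L^2$ norm is at most some constant $1/\rho$. By the Cauchy–Schwarz inequality, the compact set $V$ of possible values of $d(c,x)$ has measure at least $\rho$.

For $i\in S''$, changing $x_i$ from $c_i$ to $p_i$ carries $V$ to a translate $V_i\subseteq[0,b]$. The numbers lying in infinitely many $V_i$ form a set of measure at least $\rho$, and they all belong to $R_0(p,c)$. ∎

**Lemma 5.2** *For almost all levels, the following holds for every $p$ and $n$. For $\mu$-almost every $c$, Lebesgue-almost every number of the form $d_{>n}(c,x)$, $x\in I(p,c)$, belongs to $R_n(p,c)$.*

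Proof: The event that $\operatorname{Leb}R_l(p,c)\ge\rho\beta^l$ for infinitely many $l$ has probability at least $1/2$, by Lemma 5.1. It is a tail event in $c$, so it has probability one. Suppose it occurs, and let $r=d_{>n}(c,x)$ with $x\in I(p,c)$. For $l>n$, the set

$$r-d_{>l}(c,x)+R_l(p,c)$$

lies in $R_n(p,c)$ and within $b\beta^l$ of $r$. Thus $r$ is not a density point of the complement of $R_n(p,c)$. Now apply the Lebesgue density theorem. ∎

A single ball produces ties with positive probability. To obtain probability one, we repeat the construction inside its interior.

**Theorem 5.3** *Let $\beta>\beta_m$. For almost all levels, the following holds. For every Borel probability measure $\nu$ on $X$ there is $F\in\mathcal C(X)$ such that $N(p,F)$ is infinite for $\nu$-almost every $p$. In particular, $\nu(F^1)=0$.*

Proof: Start with $F_0=O_0=X$. At stage $k\ge1$ we shall choose a good $n_k$, a non-empty union $W_k\subseteq O_{k-1}$ of cylinders of length $n_k$, a center $c^k$ and a radius $r_k>0$. With $G_k(x)=d_{>n_k}(c^k,x)$, put

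$$\begin{aligned}F_k&=F_{k-1}\setminus\{x\in W_k:G_k(x)>r_k\},\\ O_k&=O_{k-1}\setminus\{x\in W_k:G_k(x)\ge r_k\},\\ Z_k&=\{x\in W_k:G_k(x)=r_k\}.\end{aligned}$$

Then $F_k$ is non-empty and closed, $O_k$ is open, and $F_k$ is the disjoint union of $O_k,Z_1,\dots,Z_k$. Let $E_k$ be the set of $p$ for which $N(p,F_k)\cap(Z_1\cup\dots\cup Z_k)$ is finite. No point of any $Z_j$ is ever removed, so the $E_k$ decrease. We arrange the following.

(a) For $\nu$-almost every $p$, if $r_k\in G_k(I(p,c^k))$, then $r_k\in R_{n_k}(p,c^k)$.

(b) If $j\le k$, $x\in W_j$ and $G_j(x)<r_j$, then $d(x,F_k)<r_j-G_j(x)$.

(c) $\nu(E_k)\le(1-\rho/(4b))\,\nu(E_{k-1})$.

This suffices. The set $F=\bigcap F_k$ contains every $Z_j$, so $N(p,F)$ is infinite outside the null set $\bigcap E_k$. If some $E_k$ is already null, we stop and take $F=F_k$.

Suppose $k\ge0$ stages are complete. We claim that $N(p,F_k)\subseteq O_k$ for $\nu$-almost every $p\in E_k$. Let $p$ satisfy (a) at all these stages, and suppose $z\in N(p,F_k)\cap Z_j$. If $z_i$ is not between $p_i$ and $c^j_i$ for some $i>n_j$, move it to the nearer of these two ranks. This gives $x\in W_j$ and $t>0$ with

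$$d(p,x)=d(p,z)-t,\qquad G_j(x)=r_j-t.$$

By (b), $d(p,F_k)\le d(p,x)+d(x,F_k)<d(p,z)$, a contradiction. Hence the tail of $z$ after $n_j$ is a tail of a point of $I(p,c^j)$. By (a), infinitely many such tails have $G_j=r_j$. By (2), attaching them to the first $n_j$ coordinates of $z$ gives infinitely many points of $N(p,F_k)\cap Z_j$. Thus $p\notin E_k$, which proves the claim.

Let $W$ be the union of all cylinders of length $l$ contained in $O_k$. By the claim and the compactness of $N(p,F_k)$, we may take $l$ so large and $\epsilon>0$ so small that

$$d(p,F_k\setminus W)>d(p,W)+\epsilon\tag{8}$$

on a set $E\subseteq E_k$ with $\nu(E)\ge\nu(E_k)/2$. Here the distance to the empty set is infinite.

For $j\le k$, the set of $x\in W_j$ with $G_j(x)\le r_j$ and $d(x,W)=d(x,F_k)$ is compact. It misses $Z_j$, since $Z_j\subseteq F_k\setminus W$. By (b), we may decrease $\epsilon$ so that $d(x,F_k)+\epsilon<r_j-G_j(x)$ on this set, for each $j\le k$.

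Take a good $n\ge l$ with $b\beta^n<\epsilon$, and put $n_{k+1}=n$ and $W_{k+1}=W$. Whatever center and radius are chosen, each removed point is within $\epsilon$ of a retained one, obtained by substituting the tail of the center. Thus $d(x,F_{k+1})<d(x,F_k)+\epsilon$, and the distance is unchanged unless $d(x,W)=d(x,F_k)$. So (b) persists for $j\le k$. For $j=k+1$ its left side is zero.

Finally, draw $c$ from $\mu$ and, independently, $r$ uniformly from $(0,b\beta^n)$. By Lemma 5.2 and Fubini's theorem, (a) holds for almost every $(c,r)$. By Lemma 5.1, each $p$ satisfies $r\in R_n(p,c)$ with probability at least $\rho/(2b)$. We may therefore fix $(c^{k+1},r_{k+1})=(c,r)$ so that (a) holds and $r\in R_n(p,c)$ on a subset of $E$ of measure at least $\rho\,\nu(E)/(2b)$.

For $p$ in this subset, every $x\in F_{k+1}\cap W$ satisfies

$$d(p,x)\ge d(p,W)+d_{>n}(p,c)-r.$$

By (2), equality holds at infinitely many points of $Z_{k+1}$. By (8), all points of $F_{k+1}\setminus W$ are farther away. Hence $p\notin E_{k+1}$, and (c) follows. ∎

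## 6 Application to Infinite Horizon Optimization

Fix a discount factor $0<\alpha<1$. A *problem* on $X$ is given by uniformly bounded costs $\gamma_t(x)$ depending only on $x_1,\dots,x_t$. For integer $T$, let $X^*(T)$ be the set of minimizers of

$$C(x,T)=\sum_{t\le T}\alpha^t\gamma_t(x),$$

and let $X^*$ be the set of minimizers of the infinite sum. Call the problem *convergent* if $X^*(T)\to X^*$ in $\mathcal C(X)$.

The set $X^*(T)$ is a union of cylinders of length $T$, so its points nearest to $p$ agree with $p$ after period $T$. By Lemma 3.2(i), for almost all levels there is exactly one such point, which we denote by $x_p^*(T)$. The nearest-point algorithm thus involves no arbitrary choices. It may nevertheless diverge.

**Lemma 6.1** *For almost all levels and every $F\in\mathcal C(X)$, there is a convergent problem with $X^*=F$ such that $x_p^*(T)$ diverges whenever $|N(p,F)|\ge3$.*

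Proof: List the cylinders of positive length that meet $F$ as $P_1,P_2,\dots$, in order of non-decreasing length $l_k$. Then $l_k\le k$ and $l_k\to\infty$. Put $H_T=[F]_T\cup P_k$ if $T=k^2$, and $H_T=[F]_T$ otherwise. With $n(T)=l_{\lceil\sqrt T\rceil}$, we have $F\subseteq H_T\subseteq[F]_{n(T)}$. Hence $H_T\to F$. Define $C(x,0)=0$ and

$$C(x,T)=\alpha^T\mathbf 1\{x\notin H_T\}+\sum_{t\le T}\alpha^t\mathbf 1\{x\notin[F]_{n(t)}\}.$$

The costs $\gamma_T=\alpha^{-T}(C(\cdot,T)-C(\cdot,T-1))$ are bounded by $2+1/\alpha$ and depend only on the first $T$ periods. Moreover, $X^*(T)=H_T$ and $X^*=F$.

Fix three points of $N(p,F)$. By Lemma 3.2(ii), for each large $n$ at least two of them satisfy $d_{>n}(p,x)>b\beta^{n^2}$. For such an $x$, write $[x]_n=P_k$ and take $T=k^2\ge n^2$. Then

$$d(p,P_k)=d(p,F)-d_{>n}(p,x)<d(p,F)-b\beta^T\le d(p,[F]_T).$$

Hence $x_p^*(T)\in[x]_n$. It follows that at least two of the three points are accumulation points of $x_p^*(T)$. ∎

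**Theorem 6.2** *Let $m\ge2$ and $\beta\ne\beta_m$. For almost all levels, the following are equivalent.*

*(i) $\beta<\beta_m$.*

*(ii) $\mu(F^1)=1$ for every $F\in\mathcal C(X)$.*

*(iii) Some Borel probability measure $\nu$ satisfies $\nu(F^1)>0$ for every $F\in\mathcal C(X)$.*

*(iv) For every convergent problem, $x_p^*(T)$ converges to an infinite horizon optimum for $\mu$-almost every $p$.*

*(v) There is a Borel probability measure $\nu$ such that, for every convergent problem, $x_p^*(T)$ converges with positive $\nu$-probability.*

Proof: Theorem 4.2 shows that (i) implies (ii), and [5, Lemma 5.1], quoted in section 1, shows that (ii) implies (iv). Clearly (ii) implies (iii) and (iv) implies (v). If (i) fails, then $\beta>\beta_m$. Theorem 5.3 then refutes (iii), and together with Lemma 6.1 it refutes (v). ∎

**Corollary 6.3** *For the weights $2^{-i}$ and almost all levels, conditions (ii)–(v) hold when $m=2$ or $m=3$, and all of them fail when $m\ge4$.*

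Proof: Apply Example 2.3. ∎

**Remark** The negative result concerns nearest-point selection in the given metric. The lexicographic rule of [4] still converges on every convergent problem. Two cases are not decided here: the critical value $\beta=\beta_m$, and generic levels that are the same in every period. The latter form a $\mathbb P$-null set, and the proofs in section 3 use independence between periods.
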